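# FrugalWS: Skipping Wasteful Feature Tests to Solve the Lasso and Linear Programs Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for sparse regression compute many inner products that only confirm that a feature is not needed. StingyCD skips some of these tests, but does not guarantee how many. We give an algorithm, FrugalWS, whose savings hold for every design matrix. For any fixed $\alpha>0$, it solves a Lasso problem with $n$ examples and $m$ features to high accuracy in time

$$\mathrm{NNZ}(A)^{2/3}(mn)^{1/3}\,n^{\alpha}+\mathrm{poly}(n),$$

up to logarithmic factors. No assumption is made on margins, conditioning, or the sparsity of the solution. The same bound holds for linear programs with $n$ variables and $m$ constraints, where the best previous leading terms were $\sqrt n\,\mathrm{NNZ}(A)$ and $mn$. For small $\alpha$, ours is polynomially smaller than both whenever columns average $n^{1-\Omega(1)}$ nonzeros. With $\sqrt n$ nonzeros per column, the gain is $n^{1/3-\alpha}$.

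## 1. Introduction

When features greatly outnumber examples, a Lasso solver mostly repeats one operation. It computes the inner product of a column $A_i$ with the residual, compares the result with $\lambda$, and learns that nothing needs to change. We call this operation a *test*. Coordinate descent (CD), working set methods, and screening rules all depend on tests.

Johnson & Guestrin (2017) observed that the outcome of a test can often be known without performing it. Their algorithm, StingyCD, stores a reference residual and skips a feature until the residual has moved far enough to activate it. Their guarantees concern single iterations. This leaves open how much an unneeded feature must cost over an entire run, especially when most features are nearly active.

Since the dual of the Lasso has one linear constraint per feature, the same question arises for linear programs with many constraints. Let $z=\mathrm{NNZ}(A)/m$ be the average cost of a test. Ignoring logarithms and additive terms polynomial in $n$, the best known costs per constraint are $z\sqrt n$ (Lee & Sidford, 2015) and $n$ (van den Brand et al., 2020).

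We reduce this cost to $z^{2/3}n^{1/3+\alpha}$, using three ideas.

1. **Moderate violations can be found late.** We average many iterates. If each feature is tested about $T$ times, a violation of up to $T$ times its allowance barely affects the average.
2. **The residual can be made to move little.** We choose iterates with an entropy regularizer on the slacks of a few sampled features.
3. **Larger violations can be found in groups.** One counter covers about $T^2$ features. Because the residual moves little, all counters can be kept current at a total cost of about $n/T^2$ per feature.

Balancing $zT$ against $n/T^2$ gives the bound. The result is asymptotic: the additive polynomial has high degree, and the algorithm uses fast matrix multiplication.

## 2. FrugalWS for nonnegative Lasso

We begin with the problem

$$\underset{x\in\mathbb R^m,\ x\ge0}{\text{minimize}}\quad F(x):=\tfrac12\|Ax-b\|^2+\lambda\langle\mathbf 1,x\rangle. \tag{P}$$

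Here $A$ is $n\times m$, with $n\ge2$ and no zero column. After scaling, $\|b\|\le1$ and $\|A_i\|\le1$, and we may take $\lambda\in(0,1)$. Define

$$\Gamma=\mathrm{NNZ}(A)^{2/3}(mn)^{1/3}.$$

We count operations on real numbers, including roots, logarithms, and random draws. For an accuracy $\epsilon\in(0,1)$, let $L=\log(2mn/\epsilon)$, with $\lambda\epsilon$ in place of $\epsilon$ for regularized problems. The notation $\tilde O$ hides factors polynomial in $L$. We write "poly" for a polynomial in $n$ and $L$, which may depend on $\alpha$. "With high probability" means with failure probability at most $e^{-cL}$, where the constant $c$ can be made as large as we like.

**Theorem 2.1** (Time to solve the Lasso). *Fix $\alpha>0$. There is an algorithm that runs in time $\tilde O(n^\alpha\Gamma)+\mathrm{poly}$ and, with high probability, returns $x\ge0$ with $F(x)\le\min_{x'\ge0} F(x')+\epsilon$.*

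We prove Theorem 2.1 in Appendix F.

### 2.1. Zero updates and dual constraints

For every $W\subseteq[m]$, duality gives

$$\min_{x\ge0,\ \mathrm{supp}(x)\subseteq W}F(x)=\tfrac12\|b\|^2-\min\left\{\tfrac12\|r-b\|^2:\langle A_i,r\rangle\le\lambda\ \ \forall i\in W\right\}. \tag{1}$$

CD leaves a zero weight unchanged exactly when the residual satisfies the corresponding constraint. We therefore work with the constraints directly. Bisection on the objective value reduces (P) to instances of

$$\text{find } r\in\mathcal K\ \text{ such that }\ s_i(r):=c_i-\langle A_i,r\rangle\ge0\ \text{ for all } i\in[m]. \tag{F}$$

The set $\mathcal K$ is a closed convex subset of the unit ball, with a polynomial-time separation oracle. We scale each constraint so that $|c_i|+\|A_i\|\le1$, which gives $|s_i|\le1$ on $\mathcal K$.

We also include the $2n$ redundant *box constraints* $(1\pm r_j)/2\ge0$ among the $m$ constraints. This does not affect our time bounds. For a working set $W$, let

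$$\mathcal C(W)=\{r\in\mathcal K:s_i(r)\ge0\ \ \forall i\in W\}.$$

### 2.2. Wasteful tests

Measure sets of features with the distribution

$$\pi_i=\frac12\left(\frac1m+\frac{\mathrm{NNZ}(A_i)}{\mathrm{NNZ}(A)}\right).$$

A set $X$ has at most $2m\,\pi(X)$ members, and testing all of them takes $O(\pi(X)\mathrm{NNZ}(A))$ time. Fix

$$d=n+1,\qquad \Lambda=n^8,\qquad \eta=\Lambda^{-3},\qquad T=\left\lceil (mn/\mathrm{NNZ}(A))^{1/3}\right\rceil .$$

Call a set *simple* if it equals $\{i:\psi(c_i,A_i)>0\}$ for a polynomial $\psi$ of degree at most six.

**Lemma 2.2** (A representative sample). *In time $\tilde O(m)+\mathrm{poly}$, we can draw a multiset $S$ of poly indices that includes the box constraints. With high probability, the frequency in $S$ of every simple set $X$ is within $\eta$ of $\pi(X)$.*

The proof is in Appendix A. From now on we condition on this event. It implies that

$$r\in\mathcal C(S)\quad\Longrightarrow\quad\pi\{i:s_i(r)<0\}\le\eta. \tag{2}$$

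Once $S$ is in the working set, nearly every test is wasteful. The difficulty is locating the few exceptions.

### 2.3. Tolerating violations

FrugalWS runs in phases. In each phase, feature $i$ has an *allowance* $\sigma_i>0$, given by one affine function of $(c_i,A_i)$ that is common to all features. Write

$$g_i=(c_i,-A_i)/\sigma_i\in\mathbb R^d,\qquad u_i(r)=s_i(r)/\sigma_i=\langle g_i,(1,r)\rangle .$$

The goal of a phase is a point with $u_i\ge-\frac12$ for all $i$.

Suppose we could cheaply ensure that every iterate has $u_i\ge-T$. We could then test all features at $2T$ successive iterates, adding violated constraints to $W$ each time. Each constraint would be violated at most once, so the average iterate would meet the goal.

Features with high leverage are harder to monitor. We give them a larger tolerance $T\omega_i$ and test them $\omega_i$ times as often. The next lemma supplies these weights. It also supplies a short vector $w(r)$ of *watched* slacks that determines all the others. For $e\in\mathbb R^k$, a vector $v$, and $\theta>0$, define

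$$|e|^2=\frac1k\sum_{l}e_l^2,\qquad \mu_\theta(v)=\sum_i\min\{1,v_i^2/\theta^2\}.$$

**Lemma 2.3** (Weights and watched slacks). *In time $\tilde O(\mathrm{NNZ}(A))+\mathrm{poly}$, we can compute weights $\omega_i\ge1$, an affine map $w:\mathbb R^n\to\mathbb R^k$ with $k=O(nL)$, and a matrix $D\in\mathbb R^{d\times k}$. Let $I=\{i:\omega_i\le\Lambda\}$, and let $G$ have rows $g_i^\top/\omega_i$ for $i\in I$. With high probability:*

*(a) $\pi([m]\setminus I)\le10\Lambda^{-3/2}$ and $\sum_{i\in I}\pi_i\omega_i\le20$.*

*(b) Each $w_l$ equals $u_i/\gamma$ for some $i\in S$ and $\gamma\ge1$. For every $r\in\mathcal C(S)$, we have $\operatorname{avg}_l w_l(r)\le2\operatorname{avg}_{i\in S}u_i(r)$.*

*(c) $Dw(r)=(1,r)$ for every $r$. Hence $y(r):=GDw(r)$ has entries $u_i(r)/\omega_i$.*

*(d) For every $e\in\mathbb R^k$ and $\theta>0$,*

$$\|GDe\|_\infty\le\sqrt{12d\Lambda}\,|e|,\qquad \mu_\theta(GDe)\le2m\left(6|e|^2/\theta^2+\eta\right).$$

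We prove Lemma 2.3 in Appendix B. A feature $i\in I$ is a *deep violation* at $r$ if $y_i(r)<-T$.

### 2.4. FrugalWS definition and guarantees

Let $P=\lceil\log_2(2/\epsilon)\rceil$, $\kappa=1/(60P)$, and $h(a)=(1+a)\log(1+a)$. Within a phase, every iterate approximately minimizes the convex function

$$R(r)=-\operatorname*{avg}_{i\in S}\log(1+u_i(r))+\kappa\operatorname*{avg}_{i\in S}h(u_i(r))+\kappa\operatorname*{avg}_{l\in[k]}h(w_l(r)).$$

The first term keeps the next phase's allowances from becoming needlessly small. The other two limit movement. Let $\ell$ be an integer that is a sufficiently large multiple of $\lceil L\rceil$, and set

$$N=4\ell\Lambda T,\qquad Q=N+3\cdot10^5Pdk\Lambda,\qquad \xi=16^{-P}/(4Q).$$

**Algorithm 1** FrugalWS for solving (F)

```
draw S;  W ← S;  σ_i ← 1 for all i
for p = 1, ..., P do
    compute ω, I, w, D by Lemma 2.3;  W ← W ∪ ([m] \ I)
    while fewer than N points have been recorded in this phase do
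        r ← minimize R over C(W) to accuracy ξ
        V ← deep_violations(r)                        # see §3
        if V is empty then
            record r
            draw U uniformly from [0, 1]
            V ← {i in I : ω_i ≥ UΛ and s_i(r) < 0}    # direct tests
        W ← W ∪ V
    r̄_p ← average of the N recorded points
    if s_i(r̄_p) < −σ_i/2 for some i then abort
    σ_i ← (σ_i + s_i(r̄_p))/2 for all i
return (Σ_p 2^(p−1) r̄_p) / (2^P − 1)
```

Subproblems are solved by the ellipsoid method, which has the following guarantee (Bubeck, 2015, Theorem 2.4). Suppose a closed convex subset of the unit ball contains a ball of radius $\epsilon$, and a convex function on it has magnitude at most $B\ge1$. Then $O(n^2\log(2B/(\epsilon\xi)))$ separation and gradient calls produce a feasible point whose value is within $\xi$ of the minimum.

We always use this many calls, with the bound $|R|\le 2^{O(P)}$ that holds on $\mathcal C(S)$. A solve is *accurate* if it returns a point of $\mathcal C(W)$ whose value is within $\xi$ of the minimum.

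The algorithm also aborts if a solve finds no feasible point, if a phase needs more than $Q$ iterations, or if the time bound below is exceeded. On aborting, it outputs the set $W_0$ consisting of $S$ and all constraints that the ellipsoid method has used as cuts.

**Theorem 2.4** (Safeness of FrugalWS). *If Algorithm 1 returns $r$, then $r\in\mathcal K$ and $s_i(r)\ge-\epsilon$ for all $i$. This holds for every outcome of the random choices.*

**Theorem 2.5** (Time complexity of FrugalWS). *Algorithm 1 can be run with a time bound of $\tilde O(n^\alpha\Gamma)+\mathrm{poly}$ so that the following holds with high probability. If it aborts, then $|W_0|\le\mathrm{poly}$ and $\mathcal C(W_0)$ contains no ball of radius $\epsilon$.*

Both theorems are proved in Appendix E.

## 3. Finding deep violations with few tests

It remains to implement `deep_violations`. A phase has many more than $T$ iterations, so most calls cannot afford a pass over the data.

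### 3.1. Bounding the movement of the residual

Let $r_1,r_2,\dots$ be all the iterates of one phase, recorded or not. For $a,a'\ge0$, put $\chi(a,a')=(a-a')^2/(1+a+a')$. Define a *clock*

$$t_q=\frac4\kappa\big(R(r_q)-R(r_1)+2\xi(q-1)\big).$$

The clock plays the role of StingyCD's squared distance to the reference residual.

**Lemma 3.1** (Movement within a phase). *Assume the conclusions of Lemma 2.3 have held in every phase so far, and that all solves so far are accurate.*

*(a) Every $r\in\mathcal C(W)$ has $\operatorname{avg}_{i\in S}u_i(r)\le6$ and $\operatorname{avg}_l w_l(r)\le12$.*

*(b) For $q<q'\le Q$, we have $0\le t_q\le t_{q'}\le840P$ and*

$$\operatorname*{avg}_{i\in S}\chi\big(u_i(r_q),u_i(r_{q'})\big)+\operatorname*{avg}_{l}\chi\big(w_l(r_q),w_l(r_{q'})\big)\le t_{q'}-t_q .$$

*(c) The phase records $N$ points within $Q$ iterations.*

The proof is in Appendix C.

### 3.2. Rule for skipping tests

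We use two published tools.

**Sparse recovery** (Charikar et al., 2002; Larsen et al., 2016). For each integer $B\ge1$, there is a random matrix $\Phi$ with $\tilde O(B)$ rows and $\tilde O(1)$ nonzeros per column, and a decoder that runs in time $\tilde O(B)$. For any fixed $v$, with high probability the decoder maps $\Phi v$ to an $\tilde O(B)$-sparse vector $\hat v$ with $\|\hat v-v\|_\infty\le\|v_{-B}\|_2/\sqrt B$. Here $v_{-B}$ is $v$ without its $B$ entries of largest magnitude. In particular,

$$\mu_\theta(v)\le B\quad\Longrightarrow\quad\|\hat v-v\|_\infty\le\theta. \tag{3}$$

**Tall matrix products** (Lotti & Romani, 1983). For each $\alpha>0$, there is an integer $K$ such that an $n^K\times n$ matrix can be multiplied by an $n\times n$ matrix in $O(n^{K+1+\alpha})$ operations. By splitting into blocks, a $B\times d$ matrix can be multiplied by $D$ in time $\tilde O(Bn^{1+\alpha})+\mathrm{poly}$.

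Let $J$ be the least integer with $11\cdot2^{-J}\sqrt{12d\Lambda}\le\frac18$, and let $\theta=T/(8(J+1))$. The routine is initialized afresh in each phase and maintains three objects.

**Lazy copies.** We keep copies $w^{(0)},\dots,w^{(J)}$ of $w=w(r)$, all initially exact. At each call, we reset $w^{(j)}_l\leftarrow w_l$ whenever

$$\Big|\sqrt{1+w_l}-\sqrt{1+w^{(j)}_l}\Big|>2^{-j}.$$

**Reference values.** We keep a vector $\bar y\in\mathbb R^I$.

- A *full refresh* sets $\bar y\leftarrow y(r)$ and $X\leftarrow\{i\in I:u_i(r)>T\}$. It occurs at the first call, and whenever the clock has advanced by more than $1/T$ since the last full refresh.
- A *partial refresh* sets $\bar y_i\leftarrow y_i(r)$ for $i\in X$ only. It occurs whenever the clock has advanced by more than $1/T^2$ since the last refresh of either kind.

**Sketches.** Define

$$v^{(0)}=GDw^{(0)}-\bar y,\qquad v^{(j)}=GD\big(w^{(j)}-w^{(j-1)}\big)\quad(1\le j\le J).$$

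These vectors are never formed. For each $j$, we draw a sparse recovery matrix $\Phi_j$ with parameter

$$B_j=\left\lceil C(J+1)^2m\left(4^{-j}/T^2+\eta\right)\right\rceil,$$

where $C$ is a large constant. We precompute $\Phi_jGD$ and maintain $\Phi_jv^{(j)}$ by linearity. A reset then amounts to adding a multiple of one precomputed column to each affected sketch.

After the resets and refreshes of a call, we decode each sketch that has changed. We maintain the estimate

$$\hat y=\bar y+\sum_{j=0}^J\hat v^{(j)}$$

and the list of features with $\hat y_i\le-3T/4$. **Only features on this list are tested.** The call returns those that prove to be deep violations.

**Theorem 3.2** (Cost of finding deep violations). *With high probability, for as long as all solves are accurate, each call returns exactly the set of deep violations, and the calls in one phase take total time*

$$\tilde O\!\left(T\,\mathrm{NNZ}(A)+mn^{1+\alpha}/T^2\right)+\mathrm{poly}=\tilde O(n^\alpha\Gamma)+\mathrm{poly}.$$

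The proof is in Appendix D. Its main point is that level $j$ has about $n4^j$ resets and about $m4^{-j}/T^2$ counters, so all levels cost the same.

## 4. Extending FrugalWS to other objectives

### 4.1. Linear and convex programs

Consider

$$\underset{r\in\mathcal K}{\text{minimize}}\ f(r)\quad\text{s.t.}\quad s_i(r)\ge0\ \ \forall i\in[m], \tag{PC}$$

with $\mathcal K$ and $s_i$ as in (F). Assume that (PC) is feasible and that $\mathcal K$ contains a ball of radius $\epsilon$. Assume also that $f:\mathcal K\to[0,1]$ is continuous and convex, and that its sublevel sets have polynomial-time separation oracles.

**Theorem 4.1** (Convex programs with many linear constraints). *In time $\tilde O(n^\alpha\Gamma)+\mathrm{poly}$, with high probability, we can find $r\in\mathcal K$ and a set $W_0$ of poly constraints such that*

$$s_i(r)\ge-\epsilon\ \ \forall i\in[m],\qquad f(r)\le\min_{\mathcal C(W_0)}f+\epsilon\le\min_{\mathcal C([m])}f+\epsilon .$$

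We prove this in Appendix F. Taking $\mathcal K$ to be a ball and $f$ to be affine gives the stated bound for linear programming. A bound on the norm of a solution enters only through $L$.

### 4.2. General Lasso and $\ell_1$-regularized classification

The general Lasso is (P) with design matrix $[A,-A]$, so Theorem 2.1 applies.

For logistic or hinge loss with an $\ell_1$ penalty, the dual minimizes a convex function with range $O(n)$ over a unit cube having $0$ as a vertex, subject to $|\langle A_i,r\rangle|\le\lambda$. After rescaling, this is an instance of (PC). The proof of Theorem 2.1 uses only duality and the feasibility of $r=0$ with slack $\lambda$, so it gives the same running time for these problems.

### 4.3. Linear support vector machines

Maximizing the margin of a linear classifier is an instance of (PC) with one constraint per example. The bound applies with the roles of examples and features exchanged. The soft-margin SVM has a sum of $m$ losses in place of $m$ constraints, and our results do not cover it.

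## 5. Related work

### 5.1. Skipping and screening

Reference vectors are used to avoid tests by Fujiwara et al. (2016), Johnson & Guestrin (2017), and Ida et al. (2019). Safe screening discards features that vanish at the solution (El Ghaoui et al., 2012; Fercoq et al., 2015). In both approaches, the savings depend on how far features are from being active.

FrugalWS removes this dependence by choosing its own iterates, so unlike StingyCD, it does not reproduce those of CD. Its allowance update mixes old slacks with those of a working set solution, much as Blitz does (Johnson & Guestrin, 2015).

### 5.2. Optimization with many constraints

The observation behind (2) is due to Clarkson (1995). Lemma 2.3 adapts the $\ell_1$ Lewis weights and fixed-point iteration of Cohen & Peng (2015).

Van den Brand et al. (2020; 2021) use sketches to detect slack changes in interior point methods. We borrow their device of checking every proposed index exactly, which keeps the iterates independent of the sketches. Lazy coordinate updates are also standard in that literature (Cohen et al., 2019). Liu et al. (2025) extend the leading term $mn$ to empirical risk minimization.

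Cube-root trade-offs appear in width reduction (Christiano et al., 2011) and ball acceleration (Carmon et al., 2020). The closest algorithm to ours is that of Carmon et al. (2024), which combines ball acceleration with sketches at several scales. In our notation, it solves matrix games in time $\tilde O(mn+m(n/\epsilon)^{2/3}+n/\epsilon^2)$, which is polynomial in $1/\epsilon$.

At high accuracy, the relevant geometry changes between phases, and relative slacks are bounded only in $\ell_1$. We handle this with the regularizer $R$ and by updating sketches in the watched coordinates.

## 6. Running time comparisons

The table lists the cost per constraint for linear programming, with $z=\mathrm{NNZ}(A)/m$. It omits logarithms and additive terms polynomial in $n$.

| Method | Cost per constraint | $z=n^{o(1)}$ | $z=\sqrt n$ |
|---|---|---|---|
| Clarkson (1995) | $zn$ | $n^{1+o(1)}$ | $n^{3/2}$ |
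| Lee & Sidford (2015) | $z\sqrt n$ | $n^{1/2+o(1)}$ | $n$ |
| van den Brand et al. (2020; 2021) | $n$ | $n$ | $n$ |
| **FrugalWS** | $z^{2/3}n^{1/3+\alpha}$ | $n^{1/3+\alpha+o(1)}$ | $n^{2/3+\alpha}$ |

The gain over the best earlier entry is $n^{-\alpha}\min\{n^{1/6}z^{1/3},(n/z)^{2/3}\}$. It applies once $m$ exceeds a sufficiently large power of $n$. The interior point methods have much smaller additive terms and remain preferable for smaller $m$.

Two recent preprints address other aspects of the problem. One solves linear programs in matrix multiplication time (arXiv:2612.24403). The other reports a strongly polynomial bound, whose leading term is $mn^2$ in our notation (arXiv:2612.15390).

## 7. Discussion

We showed that wasteful tests can be skipped with a worst-case guarantee. If a fraction $\rho$ of the entries of $A$ are nonzero, then the Lasso, or a linear program, can be solved to high accuracy in the time of about $\rho^{-1/3}n^{\alpha}$ passes over the data, plus a term that depends on $m$ only logarithmically.

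We do not prove that the exponent $1/3$ is optimal, and we do not reach time $\tilde O(\mathrm{NNZ}(A))+\mathrm{poly}$. It would also be valuable to shrink the additive term, which we have not tried to optimize, and to handle sums of losses.

## A. Proof of Lemma 2.2

Simple sets are halfspaces in the space of monomials of degree at most six, so their VC dimension is at most $(n+2)^6$. By the theorem of Vapnik & Chervonenkis (1971), with high probability $\tilde O(n^6/\eta^2)$ independent draws from $\pi$ estimate all of their probabilities within $\eta/2$. Appending the $2n$ box constraints changes each frequency by at most $\eta/2$. ∎

We record two consequences. Both hold simultaneously for all simple sets, so they apply to sets that depend on $S$ and on the run.

First, a strict polynomial inequality of degree at most six in $g_i$ defines a simple set. To see this, multiply it by $\sigma_i^6$, and recall that $\sigma_i$ is positive and affine in $(c_i,A_i)$.

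Second, let $\varphi:[m]\to[0,\infty)$. Suppose that for each $\tau>0$, the set $\{\varphi>\tau\}$ is contained in a simple set and agrees with that set on $S$. Integrating over $\tau\in(0,1)$ gives

$$\sum_i\min\{1,\varphi_i\}\le2m\sum_i\pi_i\min\{1,\varphi_i\}\le2m\Big(\operatorname*{avg}_{i\in S}\varphi_i+\eta\Big). \tag{4}$$

## B. Proof of Lemma 2.3

**Scales.** For a positive definite matrix $M$, define

$$\gamma_i(M)=\big(1+g_i^\top M^{-1}g_i/d\big)^{1/2},\qquad \mathcal F(M)=\operatorname*{avg}_{i\in S}\frac{g_ig_i^\top}{\gamma_i(M)}.$$

The box constraints ensure that $\{g_i:i\in S\}$ spans $\mathbb R^d$, so $\mathcal F(M)$ is positive definite. If $M$ and $M'$ are within a factor $a$ in the semidefinite order, then $\gamma_i(M)$ and $\gamma_i(M')$ are within $\sqrt a$. Hence so are $\mathcal F(M)$ and $\mathcal F(M')$.

The matrix $M_0=\operatorname{avg}_Sg_ig_i^\top$ is within $\sqrt{1+|S|}$ of $\mathcal F(M_0)$, because $g_i^\top M_0^{-1}g_i\le|S|$ for $i\in S$. Iterating $\mathcal F$ for $O(\log\log|S|)$ steps therefore gives $M$ such that $H=\mathcal F(M)$ satisfies $M/2\preceq H\preceq2M$.

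Put $\gamma_i=\gamma_i(M)$ and $Z=\operatorname{avg}_S\gamma_i$. Then

$$g_i^\top H^{-1}g_i\le2d\gamma_i^2\ \ \forall i\in[m],\qquad 1\le Z=\operatorname*{avg}_{i\in S}\frac1{\gamma_i}+\frac{\operatorname{tr}(M^{-1}H)}d\le3. \tag{5}$$

**Part (a).** A Johnson–Lindenstrauss projection with $O(L)$ rows estimates every $g_i^\top M^{-1}g_i$ within a small constant factor, in total time $\tilde O(\mathrm{NNZ}(A))+\mathrm{poly}$. We thus obtain $\omega_i\in[\gamma_i^{2/3},2\gamma_i^{2/3}]$.

Since $\gamma_i^2$ is quadratic in $g_i$, its superlevel sets are simple. Markov's inequality on $S$ gives

$$\pi\{\omega_i>\tau\}\le\pi\{\gamma_i>(\tau/2)^{3/2}\}\le9\tau^{-3/2}+\eta .$$

Taking $\tau=\Lambda$ proves the first claim. Integrating gives $\sum_{i\in I}\pi_i\omega_i\le1+18+\Lambda\eta\le20$.

**Part (b).** Draw $i_1,\dots,i_k$ independently from $S$, with probabilities proportional to $\gamma_i$. Set $\beta_l=g_{i_l}/\gamma_{i_l}$ and $w_l(r)=\langle\beta_l,(1,r)\rangle$. Then

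$$\mathbb E\beta_l=\frac1Z\operatorname*{avg}_{i\in S}g_i,\qquad \mathbb E\beta_l\beta_l^\top=\frac HZ,\qquad \beta_l^\top H^{-1}\beta_l\le2d .$$

Let $\delta=\operatorname{avg}_l\beta_l-\mathbb E\beta_1$. For fixed $i\in S$, the variable $(g_i/\gamma_i)^\top H^{-1}\beta_l$ has magnitude at most $2d$ and second moment at most $2d$. By Bernstein's inequality, $|(g_i/\gamma_i)^\top H^{-1}\delta|\le1$ except with probability $2e^{-k/(7d)}$.

Choose $k=O(dL)$ large enough that this holds for all $i\in S$ with high probability. For $r\in\mathcal C(S)$, writing $\delta=HH^{-1}\delta$ gives

$$\langle\delta,(1,r)\rangle=\operatorname*{avg}_{i\in S}\big[(g_i/\gamma_i)^\top H^{-1}\delta\big]u_i(r)\le\operatorname*{avg}_{i\in S}u_i(r).$$

Hence $\operatorname{avg}_lw_l(r)\le(1/Z+1)\operatorname{avg}_Su_i(r)$, which proves (b).

**Part (c).** Let $\hat H=\operatorname{avg}_l\beta_l\beta_l^\top$. The matrix Chernoff bound (Tropp, 2012) gives $\hat H\succeq H/6$ except with probability $de^{-k/(48d)}$. Define $D$ by

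$$De=\hat H^{-1}\operatorname*{avg}_l e_l\beta_l .$$

Then $Dw(r)=(1,r)$.

**Part (d).** The vector $(\langle\beta_l,De\rangle)_l$ is an orthogonal projection of $e$. Therefore

$$(De)^\top H(De)\le6(De)^\top\hat H(De)\le6|e|^2. \tag{6}$$

By (5), (6), and Cauchy–Schwarz, $|\langle g_i,De\rangle|\le\sqrt{12d}\,\gamma_i|e|$. For $i\in I$, we have $\gamma_i/\omega_i\le\omega_i^{1/2}\le\Lambda^{1/2}$. This proves the first bound.

For the second, let $\varphi_i=\langle g_i,De\rangle^2/(\theta^2\gamma_i^{4/3})$, which is at least $(GDe)_i^2/\theta^2$ for $i\in I$. The set $\{\varphi>\tau\}$ is defined by $\langle g_i,De\rangle^6>\tau^3\theta^6\gamma_i^4$, so it is simple. Since $\gamma_i\ge1$, (6) gives $\operatorname{avg}_S\varphi_i\le6|e|^2/\theta^2$. Now apply (4). ∎

## C. Proof of Lemma 3.1

The check at the end of a phase ensures that no allowance shrinks by more than a factor of four. Hence $\sigma_i\ge4^{-P}$ throughout. On $\mathcal C(S)$, the values $u_i$ for $i\in S$ and the values $w_l$ all lie in $[0,4^P]$. On this interval,

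$$0\le h(a)\le2P(1+a),\qquad 0\le h'(a)\le3P,\qquad h''(a)=\frac1{1+a}.$$

**Part (a).** The bound on $w$ follows from the bound on $u$ by Lemma 2.3(b). In the first phase, $u_i=s_i\le1$.

Suppose the claim holds in some phase. Let $r$ be feasible for the working set at the end of that phase, and let $r'$ be a recorded point. Then $r$ was feasible for the solve that produced $r'$.

Put $\phi(a)=R(r'+a(r-r'))$. On $[0,1]$, we have $\phi\ge\phi(0)-\xi$ and $\phi''\le2\cdot16^P$. Taking $a=16^{-P}/2$ gives

$$\phi'(0)\ge-\xi/a-16^Pa\ge-1 .$$

The two entropy terms contribute at most $3P\kappa(6+12)\le1$ to $\phi'(0)$. The logarithmic term contributes $1-\operatorname{avg}_S\frac{1+u_i(r)}{1+u_i(r')}$. Thus

$$\operatorname*{avg}_{i\in S}\frac{1+u_i(r)}{1+u_i(r')}\le3 .$$

The left side is convex in $r'$, so the bound also holds with the average $\bar r_p$ in place of $r'$. In the next phase, the relative slack of $r$ is $2u_i(r)/(1+u_i(\bar r_p))$. Its average over $S$ is at most $6$, which completes the induction.

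**Part (b).** The formula for $h''$ implies

$$\tfrac12\big(h(a)+h(a')\big)-h\big(\tfrac{a+a'}2\big)\ge\tfrac18\chi(a,a').$$

Let $E$ be the left side of the displayed inequality in (b). Working sets only grow, so the midpoint of $r_q$ and $r_{q'}$ is feasible for solve $q$. Therefore

$$R(r_q)-\xi\le R\big(\tfrac{r_q+r_{q'}}2\big)\le\tfrac12\big(R(r_q)+R(r_{q'})\big)-\tfrac\kappa8E .$$

Rearranging gives $E\le t_{q'}-t_q$. In particular, the clock is nondecreasing.

By (a) and Jensen's inequality, $-\log7\le R\le2P\kappa(7+13)=\frac23$ on $\mathcal C(W)$. Hence $t_{q'}\le240P(3+2\xi Q)\le840P$.

**Part (c).** Suppose iteration $q<Q$ returns a deep violation $i$. Then $y_i(r_q)<-1$ and $y_i(r_{q+1})\ge0$. By Lemma 2.3(d),

$$|w(r_{q+1})-w(r_q)|^2\ge1/(12d\Lambda).$$

By (a), every watched slack is at most $12k$, so the denominators in $\chi$ are at most $25k$. Part (b) now gives $t_{q+1}-t_q\ge1/(300dk\Lambda)$.

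There are thus at most $252000\,Pdk\Lambda$ such iterations. Every iteration that returns no deep violation records a point. The claim follows from the choice of $Q$. ∎

## D. Proof of Theorem 3.2

Consider the *ideal run*, in which each call returns exactly the deep violations. Its iterates, lazy copies, and reference values do not depend on the matrices $\Phi_j$. By a union bound, with high probability the sparse recovery guarantee holds for all of its vectors $v^{(j)}$, and the conclusions of Lemma 2.3 hold in all of its phases.

We show that on this event the routine answers correctly while solves are accurate. By induction on the calls, the actual run then agrees with the ideal run.

**Error of the lazy copies.** After the resets of a call, $|w_l-w^{(j)}_l|\le3\cdot2^{-j}\sqrt{1+w_l}$. Lemma 3.1(a) gives

$$|w-w^{(j)}|\le3\sqrt{13}\cdot2^{-j}\le11\cdot2^{-j}. \tag{7}$$

By Lemma 2.3(d), $\mu_\theta(v^{(j)})\le B_j$ for $j\ge1$, provided $C$ is large enough.

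**Error of the reference values.** Let $r$ be the current iterate. Let $r'$ be the iterate at the last full refresh, and $r''$ the iterate at the last refresh of either kind. Write $u_i,u_i',u_i''$ for the corresponding relative slacks.

By (2), at most $6m\eta$ features have a negative value among these three. Consider any other feature $i\in I$.

*Case $i\notin X$.* Here $u_i'\le T$ and $|y_i-\bar y_i|\le|u_i-u_i'|$. Also $1+u_i+u_i'\le4\max\{T,|u_i-u_i'|\}$, which implies

$$\min\{1,(u_i-u_i')^2/T^2\}\le\min\{1,4\chi(u_i,u_i')/T\}.$$

*Case $i\in X$.* Here $|y_i-\bar y_i|\le|u_i-u_i''|$, and

$$\min\{1,(u_i-u_i'')^2/T^2\}\le\min\{1,\chi(u_i,u_i'')\}+\mathbf 1\{1+u_i+u_i''>T^2\}.$$

By the refresh rules and Lemma 3.1, the averages over $S$ of $4\chi(u_i,u_i')/T$, of $\chi(u_i,u_i'')$, and of the indicator are at most $4/T^2$, $1/T^2$, and $13/T^2$, respectively.

Extend $\chi$ by zero when an argument is negative. Then (4) applies to all three functions, because for nonnegative arguments $\chi(a,a')>\tau$ is the quadratic inequality $(a-a')^2>\tau(1+a+a')$. Summing,

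$$\mu_T(y-\bar y)\le2m(18/T^2+6\eta).$$

Now write $v^{(0)}=GD(w^{(0)}-w)+(y-\bar y)$. We have $\mu_\theta(v+v')\le2\mu_\theta(v)+2\mu_\theta(v')$ and $\mu_\theta\le(T/\theta)^2\mu_T$. Together with (7) and Lemma 2.3(d), these give $\mu_\theta(v^{(0)})\le B_0$.

**Correctness.** We have

$$y=\bar y+\sum_{j=0}^Jv^{(j)}+GD(w-w^{(J)}).$$

By (3), each $v^{(j)}$ is decoded within $\theta$ in every entry. By (7), Lemma 2.3(d), and the choice of $J$, the last term has entries of magnitude at most $\frac18$. Hence $\|\hat y-y\|_\infty\le T/4$.

Every deep violation is therefore on the list, and the call is correct. Moreover, every listed feature has $y_i\le-T/2<0$. By (2), the list has $\pi$-measure at most $\eta$.

**Number of resets.** Put $\zeta_l(q)=\sqrt{1+w_l(r_q)}$ and $\nu=1+\lceil\log_2Q\rceil$. Since $(\sqrt{1+a}-\sqrt{1+a'})^2\le\chi(a,a')$, Lemma 3.1(b) gives

$$\sum_l\big(\zeta_l(q')-\zeta_l(q)\big)^2\le k(t_{q'}-t_q).$$

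Sum this over all dyadic intervals $[q,q']$ of iterations. Intervals of one length do not overlap, so the total is at most $840Pk\nu$.

Each reset of $w_l^{(j)}$ ends an interval over which $\zeta_l$ changed by more than $2^{-j}$. That interval splits into at most $2\nu$ dyadic intervals. By Cauchy–Schwarz, the squared changes of $\zeta_l$ over these pieces sum to at least $4^{-j}/(2\nu)$.

Different resets of $w_l^{(j)}$ use different pieces. Thus level $j$ has at most $1680Pk\nu^24^j=\tilde O(n4^j)$ resets.

**Running time.** There are four costs.

1. *Precomputation.* Forming $\Phi_jG$ takes $\tilde O(\mathrm{NNZ}(A)+nB_j)$ time. Multiplying by $D$ takes $\tilde O(B_jn^{1+\alpha})+\mathrm{poly}$. Since $\eta\le T^{-2}$ and $J=O(\log n)$, the total is $\tilde O(\mathrm{NNZ}(A)+mn^{1+\alpha}/T^2)+\mathrm{poly}$.

2. *Resets.* Checking for resets takes poly time in total. Sketch $j$ is affected by $\tilde O(n4^j)$ resets. Each costs $\tilde O(B_j)$, including decoding and updating $\hat y$ and the list. Since $4^J=O(n\Lambda)$, the total is $\tilde O(mn/T^2+n^2\Lambda\eta m)+\mathrm{poly}$, and $n^2\Lambda\eta\le1$.

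3. *Refreshes.* There are $\tilde O(T)$ full refreshes, each costing $\tilde O(\mathrm{NNZ}(A))$. There are $\tilde O(T^2)$ partial refreshes. Lemmas 2.2 and 3.1(a) give $\pi(X)\le6/T+\eta$, so each costs $\tilde O(\mathrm{NNZ}(A)/T+B_0)$. The total is $\tilde O(T\,\mathrm{NNZ}(A))+\mathrm{poly}$.

4. *Testing the list.* This costs $O(Q\eta\,\mathrm{NNZ}(A))=\tilde O(\mathrm{NNZ}(A))$, because $Q=\tilde O(n^2\Lambda)$.

Finally, $T\,\mathrm{NNZ}(A)\le2\Gamma$ and $mn/T^2\le\Gamma$. ∎

## E. Proofs of Theorems 2.4 and 2.5

**Theorem 2.4.** The returned point $r$ is a convex combination of points of $\mathcal K$. The checks at the ends of phases keep all allowances positive. Unrolling their updates shows that the final allowance is

$$\sigma_i=2^{-P}\big(1+(2^P-1)s_i(r)\big).$$

Hence $s_i(r)>-1/(2^P-1)\ge-\epsilon$. The same recursion shows that in every phase the allowances are a common affine function of $(c_i,A_i)$, as §2.3 requires. ∎

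**Theorem 2.5.** There are at most $PQ$ solves, each making $\tilde O(n^2)$ cuts. Thus $|W_0|\le\mathrm{poly}$.

Consider one completed solve. Let $W'$ consist of $S$ and the constraints that this solve used as cuts. The solve is also a valid run of the ellipsoid method on $\mathcal C(W')$, which contains both $\mathcal C(W)$ and $\mathcal C(W_0)$.

If $\mathcal C(W_0)$ contains a ball of radius $\epsilon$, the solve therefore returns a point that is $\xi$-optimal on $\mathcal C(W')$. That point passed the tests for $W$, so the solve is accurate. It now suffices to show that, with high probability, the algorithm does not abort while all completed solves are accurate.

*The iteration limit.* Lemma 3.1(c) shows that it is not exceeded.

*The check at the end of a phase.* Features outside $I$ belong to $W$ and are not violated during the phase. Fix $i\in I$. At each recorded point, it is tested with probability $\omega_i/\Lambda$, conditionally on the past. Once it is tested while violated, it joins $W$ and is never violated again.

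Except with probability $e^{-\ell}$, feature $i$ is thus violated at no more than $\lceil\ell\Lambda/\omega_i\rceil\le2\ell\Lambda/\omega_i$ recorded points. By Theorem 3.2, $u_i\ge-T\omega_i$ at every recorded point. Therefore

$$u_i(\bar r_p)\ge-\frac1N\cdot\frac{2\ell\Lambda}{\omega_i}\cdot T\omega_i=-\frac12 .$$

A union bound over features and phases shows that all checks pass.

*The time limit.* There are three costs beyond those in Theorem 3.2.

1. Applying Lemma 2.3, sorting $I$ by weight, and checking and updating the allowances take $\tilde O(\mathrm{NNZ}(A))+\mathrm{poly}$ time per phase.

2. The direct tests at a recorded point scan a prefix of the sorted list. By Lemma 2.3(a), they read at most $40\,\mathrm{NNZ}(A)/\Lambda$ entries in expectation, and never more than $\mathrm{NNZ}(A)$. The $N$ draws are independent. A Chernoff bound gives a total of $O(\ell T\,\mathrm{NNZ}(A))$ entries per phase, with high probability.

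3. Every set $V$ added to $W$ is violated by a point of $\mathcal C(S)$. By (2) and Lemma 2.3(a),
$$\pi(W\setminus S)\le P(10\Lambda^{-3/2}+Q\eta)=\tilde O(\Lambda^{-3/2}).$$
The solves make $\tilde O(n^2Q)=\tilde O(n^4\Lambda)$ oracle calls in total. Their cost is $\tilde O(n^4\Lambda^{-1/2}\mathrm{NNZ}(A))+\mathrm{poly}$, and $n^4\Lambda^{-1/2}=1$.

The total over the $P$ phases is $\tilde O(n^\alpha\Gamma)+\mathrm{poly}$, which we take as the time bound. ∎

## F. Proofs of Theorems 4.1 and 2.1

**Theorem 4.1.** For a level $\tau$, run Algorithm 1 on the set $\{r\in\mathcal K:f(r)\le\tau\}$, with constraints $(s_i+\epsilon/2)/2\ge0$ and accuracy $\epsilon^2/4$.

If it returns $r$, then $f(r)\le\tau$. Theorem 2.4 gives $s_i(r)\ge-\epsilon/2-\epsilon^2/2\ge-\epsilon$.

Suppose instead that it aborts with $W_0$, from which we drop the redundant box constraints. We claim that

$$\min_{\mathcal C(W_0)}f>\tau-\epsilon/4. \tag{8}$$

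Otherwise, take $r'\in\mathcal C(W_0)$ with $f(r')\le\tau-\epsilon/4$. Every point of $(1-\epsilon/4)r'+(\epsilon/4)\mathcal K$ has $f\le\tau$, and has $s_i\ge-\epsilon/4$ for $i\in W_0$. This set contains a ball of radius $\epsilon^2/4$, contradicting Theorem 2.5.

At $\tau=0$, (8) holds with $W_0=\emptyset$. At $\tau=2$, (8) is impossible because (PC) is feasible, so the algorithm returns a point. Bisect until a level satisfying (8) and a level returning a point are within $\epsilon/2$. This takes $O(L)$ runs, and the resulting $W_0$ and $r$ satisfy the theorem. ∎

**Theorem 2.1.** Let $\mathcal K$ be the unit ball, $f(r)=\|r-b\|^2/4$, and $s_i(r)=(\lambda-\langle A_i,r\rangle)/2$. Each dual minimizer in (1) is the projection of $b$ onto a convex set containing $0$, so it lies in $\mathcal K$.

Apply Theorem 4.1 with accuracy $\epsilon_1=\lambda\epsilon/12$ to obtain $r$ and $W_0$. Since $\langle A_i,r\rangle\le\lambda+2\epsilon_1$, the point $r'=\lambda r/(\lambda+2\epsilon_1)$ satisfies every constraint. Convexity and $0\le f\le1$ give $f(r')\le f(r)+2\epsilon_1/\lambda$. Hence

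$$\min_{\mathcal C([m])}f-\min_{\mathcal C(W_0)}f\le3\epsilon_1/\lambda=\epsilon/4 .$$

By (1), restricting (P) to the features in $W_0$ increases its optimal value by at most $\epsilon/2$.

The restricted problem has poly variables, and its solutions satisfy $\langle\mathbf 1,x\rangle\le1/(2\lambda)$. The ellipsoid method solves it to accuracy $\epsilon/2$ in poly time. Extending this solution by zeros gives the required $x$. ∎
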